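# SHARP THRESHOLDS FOR MAXIMAL DATA PILING CLUSTERING WITH SEVERAL CLUSTERS AND GENERAL COVARIANCES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maximal data piling (MDP) clustering divides a sample into the two groups whose affine hulls are farthest apart. Ahn, Lee, and Yoon (2012) gave a sufficient condition for its success with two clusters, a fixed sample size, and weakly dependent variables. We find the sharp condition for any fixed number of clusters, and show that their conjecture on several clusters fails for the exact maximizer. For growing Gaussian samples with unequal, strongly correlated covariances, we obtain two sharp thresholds that separate failure, almost exact recovery, and exact recovery. In factor models with finitely many factors, we compute the exact maximizer at the cost of a singular value decomposition and recover every cluster, however strong the factors are.

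*Key words and phrases:* Exact recovery, factor model, hierarchical clustering, high dimension, low sample size data, maximal data piling.

## 1. Introduction

When the dimension $d$ exceeds the sample size $N$, disjoint groups of observations in general position have disjoint affine hulls. The gap between the hulls is the maximal data piling (MDP) distance of Ahn and Marron (2010). Ahn, Lee, and Yoon (2012), hereafter ALY, cluster by maximizing it over splits with at least $G$ observations on each side. Their Theorem 1 gives a sufficient condition for finding two clusters when $N$ is fixed and the geometric representation of Hall, Marron, and Neeman (2005) holds. They conjectured that splits also follow the clusters when there are more than two. Terada (2013) and Sarkar and Ghosh (2020) reported numerical failures of the method and proposed other procedures, while Yata and Aoshima (2015) treated several clusters by principal components.

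For growing $N$, Ndaoud (2022) and Chen and Yang (2021) found the exact recovery threshold under a common spherical covariance. Giraud and Verzelen (2019) and Abbe, Fan, and Wang (2022) allow correlation, but need a squared separation at least of the order of $\log N$ times the largest covariance eigenvalue. Huang and Gu (2025) obtain sharp exponents for unequal covariances whose eigenvalues are all comparable.

Strong correlation has mostly been studied in lower dimensions. Davis, Díaz, and Wang (2021) reach the Mahalanobis threshold for a common covariance when $N\gg d\log N$. Tang, Jana, and Fan (2024) handle factors when $N\gtrsim d(\log N)^3$ and the loadings are common to all clusters and nearly perpendicular to the means. The preprint arXiv:2612.07692 proves consistency of a projected spectral method with common factors. We know of no sharp threshold for MDP clustering with several clusters or unequal covariances.

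This paper supplies such thresholds. Section 2 sets up the criterion and an algorithm. Section 3.1 settles the case of fixed $N$. Section 3.2 contains the main result, Theorem 2, in which $N$ grows, the ratio $d/N$ may be bounded or unbounded, and the covariances may have a number of arbitrarily large eigenvalues proportional to $N$. Section 3.3 treats the whole tree and its computation. Limitations are discussed in Section 4, and all proofs are in the Appendix.

## 2. Maximal Data Piling Clustering

### 2.1. The distance and a reference geometry

Let $X=[x_1,\dots,x_N]$ have affinely independent columns in $\mathbb R^d$. The indices form clusters $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$, where $K\ge2$, and $k(i)$ is the cluster of $i$.

A split $(S,S^c)$ is *admissible* if $G\le|S|\le N-G$. A *maximizer* is an admissible split with the largest MDP distance $D(S)$. For $J\subset\{1,\dots,K\}$, put $S_J=\bigcup_{k\in J}\mathcal C_k$. A split is *clean* if $S=S_J$ with $J$ nonempty and proper. A *contrast* is a vector whose entries sum to zero.

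Let $Z$ be the centered data matrix and $A=(Z'Z)^\dagger$. Since $D^2(S)$ is the minimum of $\|Xa\|^2$ over contrasts with $a'1_S=1$,

$$D^{-2}(S)=Q(1_S),\qquad Q(y)=y'Ay=\max_{a'1=0}\{2a'y-\|Xa\|^2\}.\tag{2.1}$$

The maximum is attained at $a=Ay$. This is formula (2.4) of ALY.

Given vectors $m_1,\dots,m_K$ and positive numbers $t_1,\dots,t_K$, define on $\mathbb R^K$

$$H(a)=\Big\|\sum_ka_km_k\Big\|^2+\sum_k\frac{t_ka_k^2}{n_k},\qquad q(p)=\max_{a'1=0}\{2a'p-H(a)\}.$$

For nonempty proper $J$, let $a^J$ minimize $H$ over contrasts with $a'1_J=1$, and put

$$\Delta_J^2=H(a^J)=1/q(1_J),\qquad \Delta=\max_J\Delta_J.$$

We compare $\|Xa\|^2$ with $H_N(a)=\|\sum_ia_im_{k(i)}\|^2+\sum_it_{k(i)}a_i^2$. Let $\bar y\in\mathbb R^K$ contain the cluster averages of $y$. Separating $a$ into its cluster averages and the remainder gives

$$Q_*(y):=\max_{a'1=0}\{2a'y-H_N(a)\}=q(\bar y)+\sum_i\frac{(y_i-\bar y_{k(i)})^2}{t_{k(i)}}.\tag{2.2}$$

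Dropping the constraint and the first term of $H$ shows that

$$0\le q(p)\le\sum_kn_kp_k^2/t_k.\tag{2.3}$$

### 2.2. Computing the splits

ALY search for gaps in individual singular vectors. We search their span, as in subspace enumeration (Arora, Barak, and Steurer (2015)), and finish with a standard local search. Fix an integer $T$. At a node with $N$ observations, proceed as follows.

**Step 1.** Let $\mathcal W$ be spanned by $1$ and the first $T$ right singular vectors of $Z$. Take a grid of $O((\log N)^{T+1})$ points in $\mathcal W$ that comes within $\sqrt N/\log N$ of every point of its ball of radius $\sqrt N$.

**Step 2.** For each grid point $w$, start from $S=\{i:w_i>1/2\}$ if it is admissible. Repeatedly make the admissible move of one observation that increases $D$ most. Stop after $N$ moves, or when no move increases $D$.

**Step 3.** Return the best split found.

The tree grows by always dividing the leaf whose split has the largest distance.

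## 3. Theoretical Properties

We write w.h.p. for "with probability tending to one."

### 3.1. Fixed sample size

Let $N$ be fixed and $d\to\infty$. The geometric representation states that, in probability,

$$d^{-1}\|x_i-x_j\|^2\longrightarrow\|m_{k(i)}-m_{k(j)}\|^2+t_{k(i)}+t_{k(j)},\qquad i\ne j.\tag{3.1}$$

Conditions (a)–(e) of ALY give (3.1) with $t_1=\sigma^2$, $t_2=\tau^2$, and $\|m_1-m_2\|^2=\mu^2$.

A *fragment* is a split that separates $G$ members of one cluster, of size $n_k>G$, from all other observations. For such $k$, put

$$F_k^{-2}=\frac{G(n_k-G)}{n_kt_k}+\frac{G^2}{n_k^2\Delta_{\{k\}}^2}.$$

Let $F$ be the largest $F_k$, or zero if there is none.

**Theorem 1.** *Assume (3.1), that the pairs $(m_k,t_k)$ are distinct, and that $1\le G\le\min_kn_k$. Then w.h.p. every maximizer is clean or a fragment. If $\Delta>F$, w.h.p. all maximizers are clean. If $\Delta<F$, w.h.p. all are fragments.*

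For $K=2$, the inequality $\Delta>F_k$ rearranges to $\Delta^2>t_k(n_k+G)/(n_kG)$, which is the condition of ALY. Their condition is thus also necessary, apart from equality, when both clusters have more than $G$ members.

For $K\ge3$, no amount of pairwise separation suffices. Take three clusters of size 30, with $t_k=1$, $m_k=km$, $m\ne0$, and ALY's value $G=5$. Multiples of the contrast $(1,-2,1)$ show that $\Delta^2\le6/30$, while the proof of Theorem 1 gives $F^2>1/5$. So the first split is a fragment however large $\|m\|$ is. Read as a statement about the exact maximizer, the conjecture of ALY is false.

### 3.2. Growing sample size and general covariances

Now let $N\to\infty$. The quantities $K$, $\alpha>0$, and $\rho>0$ are fixed, and everything else may depend on $N$.

(a) The $x_i\sim\mathcal N_d(\mu_{k(i)},\Sigma_{k(i)})$ are independent, and each $\Sigma_k$ is positive definite.

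(b) $d>N$, $\min_kn_k\ge\alpha N$, and $1\le G=o(N)$.

The representation (3.1) can now fail badly. The appropriate reference geometry is given by the unique positive solution $(t_k)$ of

$$t_k=\operatorname{tr}(\Sigma_kR),\qquad R=\Big(I+\sum_l\frac{n_l}{t_l}\Sigma_l\Big)^{-1},\tag{3.2}$$

together with $m_k=R^{1/2}\mu_k$. We assume

(c) $\operatorname{tr}(\Sigma_kR^2)\ge\rho t_k$ for every $k$.

Equations like (3.2) are familiar in random matrix theory (Benaych-Georges and Couillet (2016); Cheng and Montanari (2024)). For spherical clusters $R=(1-N/d)I$, so (c) only keeps $d/N$ away from one. Proposition 1 gives broad sufficient conditions.

Let $\Theta_J=(\sum_ka_k^J\mu_k)(\sum_ka_k^J\mu_k)'+\sum_k(a_k^J)^2\Sigma_k/n_k$, and let $(v_k^J)$ be the unique solution of the linear system

$$v_k^J=\operatorname{tr}(R\Sigma_kR\Theta_J)+\sum_l\frac{n_l}{t_l^2}\operatorname{tr}(R\Sigma_kR\Sigma_l)\,v_l^J.\tag{3.3}$$

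With $t_{\max}=\max_kt_k$, the two decisive quantities are

$$\Lambda=\frac{G\Delta^2}{t_{\max}},\qquad \mathrm{SNR}_J=\frac{\Delta_J^4}{\max_kv_k^J}.$$

**Theorem 2.** *Assume (a)–(c).*

*(i) If $\limsup\Lambda<1$, every maximizer has a side of size $\{1+o_P(1)\}G$. In particular, w.h.p. none is clean.*

*(ii) If $\liminf\Lambda>1$, every maximizer differs in $o_P(G)$ observations from a clean split $S_J$ with $\Delta_J=\{1-o_P(1)\}\Delta$.*

*(iii) Suppose $\liminf\Lambda>1$. Fix $\varepsilon\in(0,1)$ and let $\mathcal J=\{J:\Delta_J\ge(1-\varepsilon)\Delta\}$. If $\mathrm{SNR}_J\ge(1+\varepsilon)8\log N$ for all $J\in\mathcal J$, then w.h.p. every maximizer is clean. If $\mathrm{SNR}_J\le(1-\varepsilon)8\log N$ for all $J\in\mathcal J$, then w.h.p. none is clean.*

The first threshold decides whether a clean split beats the removal of $G$ observations. The second decides whether moving one observation improves a clean split. We show in the Appendix that

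$$\mathrm{SNR}_J\ge\rho\alpha N\Delta_J^2/t_{\max}.\tag{3.4}$$

Hence, for $G=o(N/\log N)$, the sharp threshold for exact recovery is simply $\Lambda=1$.

For larger $G$, all three outcomes occur. If $K=2$, $\Sigma_k=I$, $d=2N$, and $G\sim N/\sqrt{\log N}$, the two thresholds are $\Delta^2=\sqrt{\log N}$ and $\Delta^2=8\log N$.

To see the effect of correlation, take two clusters with common covariance $\Sigma$, and define $\kappa$ by $\operatorname{tr}\{\Sigma(\Sigma+\kappa I)^{-1}\}=N$. Then

$$\Lambda=\frac GN(\mu_1-\mu_2)'(\Sigma+\kappa I)^{-1}(\mu_1-\mu_2)+o(1).$$

The method therefore uses a ridge Mahalanobis distance without knowing the labels or $\Sigma$. Tsigler et al. (2025) describe this implicit ridge for interpolation with known labels.

**Proposition 1.** *Assume (a) and (b), and fix $\gamma\in(0,1)$. Suppose $\Sigma_k=\Phi_k+\Psi_k$, with both terms positive semidefinite and $\operatorname{rank}\Phi_k\le(1-\gamma)n_k$. Then (c) holds, and $t_k\asymp\operatorname{tr}\Psi_k$, under either of the following conditions.*

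(d) *$\operatorname{tr}\Psi_k\ge(1+\gamma)N\|\Psi_k\|$ for all $k$.*

(e) *$d\ge(1+\gamma)N$, and $\gamma I\preceq\Psi_k\preceq\gamma^{-1}I$ for all $k$.*

*The constants depend only on $\gamma$.*

Condition (d) is an effective rank condition of the kind introduced by Bartlett et al. (2020). Neither condition restricts the size or orientation of $\Phi_k$.

### 3.3. Recovery of the whole tree

Let $\bar\Sigma=\sum_kn_k\Sigma_k/N$. Let $\zeta$ be the smallest distance from a mean $\mu_k$ to the affine hull of the other means, in the norm

$$\|x\|_*^2=x'\{\bar\Sigma+(d/N)I\}^{-1}x.$$

**Theorem 3.** *Assume the setting of Proposition 1 with (e), and let $G=\lfloor N/\log N\rfloor$. There is a constant $C_0=C_0(K,\alpha,\gamma)$ such that, if $\zeta^2\ge C_0\log N$, the following hold w.h.p.*

*(i) After $K-1$ divisions by exact maximizers, the leaves are $\mathcal C_1,\dots,\mathcal C_K$.*

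*(ii) Suppose also that $T$ is fixed and $T\ge\operatorname{rank}(\sum_k\Phi_k)+K-1$. Then Steps 1–3 return an exact maximizer at every union of two or more clusters, and produce the same leaves in $O(dN^2)$ arithmetic operations.*

The loadings may differ between clusters and need not be perpendicular to the means. For $d=O(N)$, the norm $\|\cdot\|_*$ is equivalent to the Mahalanobis norm of $\bar\Sigma$. With two clusters and a common covariance, even Fisher's rule with the true parameters needs a squared Mahalanobis distance of order $\log N$ to label every observation correctly.

## 4. Discussion

Theorem 1 needs no distributional assumption beyond (3.1). Theorems 2 and 3 assume normality, comparable cluster sizes, and $G=o(N)$. The behavior exactly at the thresholds remains open.

The thresholds describe the MDP criterion, and are not lower bounds for other methods. Under weak dependence with $d\gg N\log N$, the procedures of Terada (2013) and Ndaoud (2022) need less separation in their respective settings. The advantage of MDP clustering is its tolerance of strong, unknown, cluster-specific correlation. When the number of factors is proportional to $N$, Theorems 2 and 3(i) still apply, but we have no efficient algorithm.

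## Appendix

**Proof of Theorem 1.** For a contrast $a$, we have $\|Xa\|^2=-\frac12\sum_{i,j}a_ia_j\|x_i-x_j\|^2$. By (3.1), $d^{-1}\|Xa\|^2\to H_N(a)$, a positive definite form. Hence $dQ(1_S)\to Q_*(1_S)$ in probability for each of the finitely many $S$, and it suffices to minimize $Q_*$.

We extend the concavity argument of ALY. With $p_k=|S\cap\mathcal C_k|/n_k$, (2.2) gives

$$Q_*(1_S)=f(p):=\sum_k\frac{n_kp_k}{t_k}-g(p),\qquad g(p)=\sum_k\frac{n_kp_k^2}{t_k}-q(p).$$

The quadratic form $g$ is nonnegative by (2.3). It vanishes only if the unconstrained maximizer $a_k=n_kp_k/t_k$ is a contrast with $\sum_ka_km_k=0$. Therefore $g(e_k)>0$ for each coordinate vector $e_k$. Also $g(e_k/n_k-e_l/n_l)>0$ for $k\ne l$, since equality would force $t_k=t_l$ and $m_k=m_l$. So $f$ is strictly concave in these directions.

Let $p$ minimize $f$ over the real polytope $\{p\in[0,1]^K:G\le\sum_kn_kp_k\le N-G\}$. It cannot have two coordinates in $(0,1)$, since it could then move both ways along $e_k/n_k-e_l/n_l$. If it has none, it is a clean split. If only $p_k$ is in $(0,1)$, moving along $e_k$ shows that a size constraint is tight. Since every $n_l\ge G$, $p$ is then a fragment.

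Thus every minimizer over the polytope is an admissible split of one of the two types. Their values are $\Delta_J^{-2}$ and $F_k^{-2}=G/t_k-(G/n_k)^2g(e_k)<G/t_k$, and the theorem follows. ∎

**Preliminaries.** Below, $c$ and $C$ are positive constants that depend only on $K,\alpha,\rho$, and on $\gamma$ where it appears. They may change between lines.

With $t_k=e^{\tau_k}$, (3.2) is the stationarity equation of

$$\log\det\Big(I+\sum_kn_ke^{-\tau_k}\Sigma_k\Big)+\sum_kn_k\tau_k.$$

Up to a term free of $\tau$, this is at least $d\max(0,-\min_k\tau_k)+\sum_kn_k\tau_k$. It is coercive because $d>N$, so a solution exists. If $t,\tilde t$ were solutions with $\lambda=\max_k\tilde t_k/t_k>1$, then $\tilde R\prec\lambda R$. This gives $\tilde t_k<\lambda t_k$ for all $k$, a contradiction. So the solution is unique.

Put $B_k=(n_k/t_k)R^{1/2}\Sigma_kR^{1/2}$ and $\Gamma_{kl}=\operatorname{tr}(B_kB_l)/n_l\ge0$. By (3.2) and (c),

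$$R+\sum_kB_k=I,\qquad \operatorname{tr}B_k=n_k,\qquad \sum_k\Gamma_{kl}\le1-\rho.\tag{A.1}$$

Only the last relation uses (c). In terms of $V_k=n_kv_k^J/t_k$, (3.3) reads

$$V_k=\operatorname{tr}(B_kR^{1/2}\Theta_JR^{1/2})+\sum_l\Gamma_{kl}V_l.\tag{A.2}$$

By (A.1), this has a unique solution, which is positive and satisfies $\rho\sum_kV_k\le\operatorname{tr}(R\Theta_J)=\Delta_J^2$. This proves (3.4).

We use two known inequalities. First, let $\phi$ be Gaussian with $\mathbb E\|\phi\|^2\le C$ and $\|\operatorname{Cov}\phi\|\le C/N$, and let $0\preceq L\preceq I$. The normal tail bound and Bernstein's inequality for weighted chi-square variables give

$$P(|\phi'L\phi-\mathbb E\phi'L\phi|>\eta)\le4e^{-c\eta^2N},\qquad 0<\eta\le1.\tag{A.3}$$

For the second, put $\|z\|_k=\|B_k^{1/2}z\|$. Take independent $d\times\nu_k$ standard normal matrices $\Omega_k$ and vectors $g_k\sim\mathcal N(0,B_k/n_k)$, $h_k\sim\mathcal N(0,I_{\nu_k}/n_k)$. For $z\in\mathbb R^d$ and $\xi_k\in\mathbb R^{\nu_k}$, define

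$$\mathcal X=\sum_kn_k^{-1/2}z'B_k^{1/2}\Omega_k\xi_k,\qquad \mathcal X^*=\sum_k\{\|\xi_k\|g_k'z+\|z\|_kh_k'\xi_k\}.$$

If $\xi$ and $z$ range over compact sets and $\varphi(\xi,z)$ is continuous and nonrandom, then

$$P\{\min\max(\mathcal X+\varphi)<0\}\le2^KP\{\min\max(\mathcal X^*+\varphi)\le0\}.\tag{A.4}$$

The minimum may be over either variable, with the maximum over the other. This is the comparison of Gordon (1985), in the form for several matrices given by Akhtiamov et al. (2024).

To see that both orders are allowed, add $\sum_kn_k^{-1/2}\|z\|_k\|\xi_k\|\epsilon_k$ to $\mathcal X$, with independent standard normal $\epsilon_k$. Its covariance then exceeds that of $\mathcal X^*$ by

$$\sum_kn_k^{-1}(\|z\|_k\|\tilde z\|_k-z'B_k\tilde z)(\|\xi_k\|\|\tilde\xi_k\|-\xi_k'\tilde\xi_k)\ge0.$$

This vanishes if $z=\tilde z$ or $\xi=\tilde\xi$, as Gordon's theorem requires. Conditioning on all $\epsilon_k\le0$ gives the factor $2^K$.

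The next three lemmas assume (a)–(c), and they also hold for $K=1$. In them, $\eta>0$ is at most a sufficiently small constant.

**Lemma 1.** *Let $Y=[Y_1,\dots,Y_K]$ have independent columns, the $\nu_k$ columns of $Y_k$ being $\mathcal N(0,\Sigma_k)$, where $(1-\eta)n_k\le\nu_k\le n_k$. Put $\Pi=I-YY^\dagger$ and $u(\theta)=-Y^\dagger\theta$, with blocks $u_k(\theta)$. Fix $\theta$, let $\phi=R^{1/2}\theta$, and define $b_k\ge0$ by $b_k^2=\phi'B_k\phi+\sum_l\Gamma_{kl}b_l^2$. With probability at least $1-Ce^{-c\eta^2N}$, for all $k$,*

$$\big|\|\Pi\theta\|^2-\|\phi\|^2\big|\le C\eta\|\phi\|^2,\qquad \big|t_k\|u_k(\theta)\|^2-b_k^2\big|\le C\sqrt\eta\,\|\phi\|^2.$$

*Proof.* Scale so that $\|\phi\|=1$. Then $\|b\|^2\le1/\rho$. Write $R^{1/2}Y_k=(t_k/n_k)^{1/2}B_k^{1/2}\Omega_k$ and $\xi_k=t_k^{1/2}u_k$. Then

$$\|\theta+Yu\|^2=\max_z\mathcal L(\xi,z),\qquad \mathcal L=2\phi'z-z'Rz+2\mathcal X.$$

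Let $\mathcal L^*$ be the same expression with $\mathcal X^*$ in place of $\mathcal X$. Put $\beta_k=\|\xi_k\|$, $z_\beta=\phi+\sum_k\beta_kg_k$, and

$$e(\beta)=\|z_\beta\|^2-1-\sum_k\|h_k\|^2\beta_k^2,\qquad \chi(\beta)=\sum_k(\|z_\beta\|_k-\|h_k\|\beta_k)^2.$$

Since $z'Rz=\|z\|^2-\sum_k\|z\|_k^2$, completing squares gives

$$\mathcal L^*\ge1+e(\beta)-\|z-z_\beta\|^2+\sum_k(\|z\|_k-\|h_k\|\beta_k)^2,\tag{A.5}$$

with equality when each $\xi_k$ is a nonpositive multiple of $h_k$.

Let $\mathcal G$ be the event that all of $\|h_k\|^2$, $\phi'Lg_k$, and $g_k'Lg_l$, for $L\in\{I,B_1,\dots,B_K\}$, are within $\eta$ of their means. By (A.3) and polarization, $P(\mathcal G^c)\le Ce^{-c\eta^2N}$. Define $\psi_k(\beta)=(\phi'B_k\phi+\sum_l\Gamma_{kl}\beta_l^2)^{1/2}$. On $\mathcal G$, we have $|\|h_k\|^2-1|\le2\eta$ and, for all $\beta$,

$$|e(\beta)|+\big|\|z_\beta\|_k^2-\psi_k(\beta)^2\big|\le C\eta(1+\|\beta\|^2).$$

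The reverse triangle inequality gives $|\psi_k(\beta)-\psi_k(b)|^2\le\sum_l\Gamma_{kl}(\beta_l-b_l)^2$. Since $\psi(b)=b$, (A.1) yields $\|\psi(\beta)-b\|\le\sqrt{1-\rho}\,\|\beta-b\|$. Hence $\|\psi(\beta)-\beta\|\ge\rho\|\beta-b\|/2$. On $\mathcal G$, it follows that

$$\chi(\beta)-|e(\beta)|\ge\frac{\rho^2}8\|\beta-b\|^2-C\eta(1+\|\beta\|^2)\ge c\|\beta-b\|^2-C\eta.\tag{A.6}$$

This has two consequences on $\mathcal G$. Given $\xi$, the choice $z=z_\beta$ in (A.5) gives

$$\mathcal L^*\ge1+e(\beta)+\chi(\beta)\ge1+c\|\beta-b\|^2-C\eta.$$

Given $z$, choose $\xi_k=-\|z\|_kh_k/\|h_k\|^2$. Then $\|h_k\|\beta_k=\|z\|_k$, so $\|z-z_\beta\|^2\ge\sum_k\|z-z_\beta\|_k^2\ge\chi(\beta)$. Hence

$$\mathcal L^*\le1+e(\beta)-\chi(\beta)\le1+C\eta.$$

Enlarge $C$ to make both bounds strict. Apply (A.4) once with $\xi$ as the outer variable, and once, after changing signs, with $z$ as the outer variable. In each case, restrict the outer variable to a ball, and the inner variable to a ball large enough to contain the above choices on $\mathcal G$. Then let the outer radius increase to infinity. With probability at least $1-2^{K+1}P(\mathcal G^c)$, we obtain, for all $u$ and all $z$,

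$$\|\theta+Yu\|^2\ge1+c\|\beta-b\|^2-C\eta,\qquad \inf_\xi\mathcal L(\xi,z)\le1+C\eta.$$

At $u=u(\theta)$ and $z=R^{-1/2}\Pi\theta$, both left sides equal $\|\Pi\theta\|^2$. Both claims follow. ∎

For a set $M$ of observations, let $\mathcal V_M\subset\mathbb R^N$ consist of the vectors that are constant on each $\mathcal C_k\setminus M$.

**Lemma 2.** *Fix $M$ with $|M|+1\le\eta\alpha N$. With probability at least $1-C9^{|M|}e^{-c\eta^2N}$, we have $|Q(y)-Q_*(y)|\le C\eta Q_*(y)$ for all $y\in\mathcal V_M$.*

*Proof.* Let the columns of $O_k$ be an orthonormal basis of the contrasts supported on $\mathcal C_k\setminus M$. Together they span $\mathcal V_M^\perp$. The matrices $Y_k=XO_k$ satisfy the assumptions of Lemma 1. They are uncorrelated with, and so independent of, the vectors $Xa$ with $a\in\mathcal V_M$. Maximizing first over $\mathcal V_M^\perp$ in (2.1) gives, for $y\in\mathcal V_M$,

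$$Q(y)=\max\{2a'y-\|\Pi Xa\|^2:a\in\mathcal V_M,\ a'1=0\}.\tag{A.7}$$

The spaces $\mathcal V_M$ and $\mathcal V_M^\perp$ are also orthogonal for $H_N$. So $Q_*(y)$ is given by (A.7) with $H_N(a)$ in place of $\|\Pi Xa\|^2$.

Fix a contrast $a\in\mathcal V_M$ with $H_N(a)=1$. Then $\phi=R^{1/2}Xa$ has $\mathbb E\|\phi\|^2=1$ and $\|\operatorname{Cov}\phi\|\le1/(\alpha N)$. By (A.3), and Lemma 1 applied conditionally on $Xa$,

$$\big|\|\Pi Xa\|^2-H_N(a)\big|\le C\eta H_N(a)\tag{A.8}$$

except with probability $Ce^{-c\eta^2N}$. The $H_N$-unit sphere of these contrasts has a $1/4$-net with at most $9^{|M|+K}$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. Thus (A.8) holds for all contrasts in $\mathcal V_M$ with the stated probability, and (A.7) gives the result. ∎

Let $s(S)=\sum_k\min(|S\cap\mathcal C_k|,|\mathcal C_k\setminus S|)$. This is the Hamming distance from $S$ to the nearest $S_J$, with $J$ allowed to be empty or full.

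Let $\mathcal U_k$ be the space of contrasts supported on $\mathcal C_k$. If $U$ is orthogonal and fixes $\mathcal U_k^\perp$ pointwise, then $XU$ has the law of $X$ and $U1=1$. Therefore

$$U'AU\ \text{has the law of}\ A.\tag{A.9}$$

**Lemma 3.** *For every fixed $\omega>0$ there is $c_\omega>0$ such that, w.h.p., $Q(1_S)\ge c_\omega N/t_{\max}$ for all $S$ with $s(S)\ge\omega N$.*

*Proof.* Apply Lemma 2 with a fixed $\eta$ such that $C\eta\le1/2$, to a set $M\subset\mathcal C_k$ of size $j+1$. Here $j=\lfloor c_1N\rfloor$ and $c_1$ is a sufficiently small constant. Contrasts supported on $M$ have $Q_*(y)=\|y\|^2/t_k$. So w.h.p. the compression of $A$ to each $\mathcal U_k$ has at least $j$ eigenvalues not less than $1/(2t_k)$. Call this event $\mathcal B$. It is unchanged by the rotations in (A.9).

Fix $S$ with $s(S)\ge\omega N$. For some $k$, the projection $y_1$ of $1_S$ on $\mathcal U_k$ has $\|y_1\|^2\ge\omega N/(2K)$. Put $y_0=1_S-y_1$. By (A.9), in bounding probabilities on $\mathcal B$ we may replace $y_1$ by $\|y_1\|w$, where $w$ is uniform on the unit sphere of $\mathcal U_k$ and independent of $A$.

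Condition on $A$ in $\mathcal B$. Completing the square in the nonnegative quadratic $x\mapsto Q(y_0+\|y_1\|x)$ on $\mathcal U_k$ gives

$$Q(y_0+\|y_1\|w)\ge\|y_1\|^2\|P_0(w-w_0)\|^2/(2t_k),$$

where $P_0$ is a projection of rank $j$, and $P_0,w_0$ do not depend on $w$.

The density of $P_0w$ is at most $(N/2\pi)^{j/2}$. A ball of radius $\epsilon$ in $\mathbb R^j$ has volume at most $(2\pi e\epsilon^2/j)^{j/2}$. Hence $\|P_0(w-w_0)\|\le\epsilon$ has probability at most $(eN\epsilon^2/j)^{j/2}$, which is at most $4^{-N}$ for a small constant $\epsilon$. A union bound over the at most $2^N$ sets $S$ completes the proof. ∎

**Proof of Theorem 2.** *Step 1: sets near a union of clusters.* We have $\sum_{|M|\le\omega N}9^{|M|}\le(9e/\omega)^{\omega N}$. So, for each fixed small $\eta$, there is $\omega>0$ such that w.h.p. the conclusion of Lemma 2 holds for all $|M|\le\omega N$ at once.

Let $S=S_J\triangle M$, where $J$ may be empty or full. Put

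$$\delta=1_S-1_{S_J},\qquad s_k=|M\cap\mathcal C_k|,\qquad W(M)=\sum_ks_k/t_k.$$

Both $1_S$ and $\delta$ lie in $\mathcal V_M$. For both, the last term of (2.2) equals $\sum_ks_k(1-s_k/n_k)/t_k$. By (2.3), $q(\bar\delta)\le W(M)|M|/(\alpha N)$. Since $\sqrt q$ is a seminorm, for any nonrandom $s_N=o(N)$ we obtain, uniformly in $J$ and $|M|\le s_N$,

$$Q(1_S)=\{1+o_P(1)\}\{q(1_J)+W(M)\},\qquad Q(\delta)=\{1+o_P(1)\}W(M).\tag{A.10}$$

*Step 2: parts (i) and (ii).* By (A.10), a fragment of the cluster with the largest $t_k$ has $Q=\{1+o_P(1)\}G/t_{\max}$. Thus w.h.p. every maximizer has $Q(1_S)\le2G/t_{\max}$.

Fix $\eta$ with $C\eta\le1/2$, and take the corresponding $\omega$. Lemma 3 excludes $s(S)\ge\omega N$, since $G=o(N)$. For the remaining sets, $Q(1_S)\ge Q_*(1_S)/2\ge s(S)/(4t_{\max})$. So every maximizer has the form $S_J\triangle M$ with $|M|\le8G$. Comparing it with the fragment and with the best clean split, (A.10) gives

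$$q(1_J)+W(M)\le\{1+o_P(1)\}\min(G/t_{\max},\Delta^{-2}).\tag{A.11}$$

If $J$ is empty or full, admissibility gives $|M|\ge G$, and so $W(M)\ge G/t_{\max}$. Otherwise $q(1_J)=\Delta_J^{-2}\ge\Delta^{-2}$.

When $\limsup\Lambda<1$, only the first case is compatible with (A.11). Then $G\le|M|\le t_{\max}W(M)\le\{1+o_P(1)\}G$, which proves (i).

When $\liminf\Lambda>1$, only the second case is compatible. Then $\Delta_J=\{1-o_P(1)\}\Delta$ and $|M|\le t_{\max}W(M)=o_P(t_{\max}/\Delta^2)=o_P(G)$, which proves (ii).

*Step 3: the entries of $Ay$.* Assume $\liminf\Lambda>1$. Take $J\in\mathcal J$ and $y=1_{S_J}$, and note that $t_k/(n_k\Delta_J^2)=O(G/N)=o(1)$. Use the notation of Lemma 2 with $M=\emptyset$ and $\eta=N^{-1/3}$. Let $\bar X$ be the matrix of cluster sample means. By (2.1) and (A.7),

$$Ay=\sum_k\frac{\hat a_k}{n_k}1_{\mathcal C_k}+\sum_kO_k\hat u_k,\qquad \hat u_k=u_k(\bar X\hat a),$$

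where $\hat a$ maximizes $2a'1_J-\|\Pi\bar Xa\|^2$ over contrasts in $\mathbb R^K$.

With $H(a)$ in place of $\|\Pi\bar Xa\|^2$, the maximizer is $a^*=a^J/\Delta_J^2$, and $H(a^*)=\Delta_J^{-2}$. In $H$-orthonormal coordinates, (A.8) says that the matrix of the random form is within $C\eta$ of the identity. Hence w.h.p. $H(\hat a-a^*)\le C\eta^2\Delta_J^{-2}$. In particular,

$$t_k|\hat a_k|/n_k\le\{t_kH(\hat a)/n_k\}^{1/2}=o_P(1).$$

Now apply Lemma 1, conditionally on $\bar X$, and (A.3) to $\theta=\bar Xa$. Letting $a$ run over an $H$-orthonormal basis and using linearity gives $t_k\|u_k(\bar Xa)\|^2\le CH(a)$ for all contrasts. For $a=a^*$, we have $\mathbb E\theta\theta'=\Theta_J/\Delta_J^4$, so (A.2) gives $b_k^2=V_k/\Delta_J^4+O(\eta\Delta_J^{-2})$. Combining these bounds, w.h.p. $t_k\|\hat u_k\|^2=V_k/\Delta_J^4+O(\sqrt\eta\,\Delta_J^{-2})$. Multiplying by $t_k/n_k$,

$$t_k^2\|\hat u_k\|^2/n_k=v_k^J/\Delta_J^4+O(N^{-1/6}).$$

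The rotations in (A.9) fix $y$, so $O_k\hat u_k$ is spherically distributed in $\mathcal U_k$. A uniform unit vector in $\mathcal U_k$ is a centered and normalized standard normal sample. Its extreme entries are therefore $\pm\{1+o_P(1)\}(2\log N/n_k)^{1/2}$. Putting $r_i=2t_{k(i)}(Ay)_i$, we conclude that, for either sign,

$$\max_{i\in\mathcal C_k}(\pm r_i)=\{1+o_P(1)\}\big(8v_k^J\log N/\Delta_J^4\big)^{1/2}+o_P(1).\tag{A.12}$$

*Step 4: part (iii).* If $\mathrm{SNR}_J\ge(1+\varepsilon)8\log N$, then $\max_i|r_i|\le(1+\varepsilon)^{-1/2}+o_P(1)$. By (A.10), w.h.p. every $M$ with $1\le|M|\le8G$ satisfies

$$Q(y+\delta)-Q(y)=Q(\delta)+2\delta'Ay\ge W(M)\{1-o_P(1)-\max_i|r_i|\}>0.$$

There are at most $2^K$ sets $J$, so Step 2 shows that every maximizer is clean.

If $\mathrm{SNR}_J\le(1-\varepsilon)8\log N$, take the cluster with the largest $v_k^J$. Moving its member $i$ changes $Q$ by

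$$\{1+o_P(1)+(1-2y_i)r_i\}/t_k.$$

By (A.12), w.h.p. this is negative for some $i$, and the new split is admissible. So no $S_J$ with $J\in\mathcal J$ is a maximizer. Step 2 excludes the other clean splits. ∎

**Proof of Proposition 1.** Since $R^{1/2}\Phi_kR^{1/2}\preceq(t_k/n_k)B_k\preceq(t_k/n_k)I$, the rank bound gives $\operatorname{tr}(\Phi_kR)\le(1-\gamma)t_k$. Thus $\gamma t_k\le\operatorname{tr}(\Psi_kR)\le t_k$.

By (A.1), $0\preceq R\preceq I$ and $\operatorname{tr}(I-R)=N$. So $\operatorname{tr}(\Psi_kR)$ is at least $\operatorname{tr}\Psi_k-N\|\Psi_k\|$, and under (e) it is at least $\gamma(d-N)$. Under either condition,

$$c\operatorname{tr}\Psi_k\le\operatorname{tr}(\Psi_kR)\le\operatorname{tr}\Psi_k,$$

with $c=c(\gamma)$. Hence $t_k\asymp\operatorname{tr}\Psi_k$. Finally, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(\Sigma_kR^2)\ge\operatorname{tr}(\Psi_kR^2)\ge\{\operatorname{tr}(\Psi_kR)\}^2/\operatorname{tr}\Psi_k\ge c\gamma t_k.\qquad∎$$

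**Proof of Theorem 3.** There are fewer than $2^K$ nonempty unions of clusters. Each is a nonrandom subsample of size at least $\alpha N$ that satisfies the assumptions of Proposition 1. We treat them separately, recomputing $t_k$, $R$, and $\Delta$ for each. In every case $t_k\asymp d$, so $x'Rx\ge c(d/N)\|x\|_*^2$.

(i) For a union of two or more clusters, taking a singleton $J$ gives $\Delta^2\ge cd\zeta^2/N$. Thus $\Lambda\ge cC_0$. By (3.4), $\mathrm{SNR}_J\ge cC_0\log N$ whenever $\Delta_J\ge\Delta/2$. For large $C_0$, Theorem 2(iii) with $\varepsilon=1/2$ shows that all maximizers are clean. By (A.10), they have $D^2\ge cC_0d/G$.

For a single cluster, the argument of Step 2 applies with $J$ empty or full, and gives $D^2\le Cd/G$ for all admissible splits. For large $C_0$, no single cluster is therefore divided while a leaf with several clusters remains. This proves (i).

(ii) Work at a union of two or more clusters. Let $y=1_{S_J}$ be a maximizer, so that $J\in\mathcal J$ and $Q(y)\le CG/d$.

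Write each observation as the sum of its mean, a $\mathcal N(0,\Phi_k)$ term, and an independent $\mathcal N(0,\Psi_k)$ term. After centering, the first two parts form a matrix of rank at most $T$. The third part has operator norm at most $C\sqrt d$ w.h.p., by the standard bound for Gaussian matrices. So the $(T+1)$th singular value of $Z$ is at most $C\sqrt d$, and

$$\operatorname{dist}^2(y,\mathcal W)\le CdQ(y)\le CG.$$

Some grid point $w$ thus has $\|w-y\|^2\le CG$. Its starting set differs from $S_J$ in at most $4\|w-y\|^2\le CG$ observations.

Follow the search from this start, and write its current set as $S=S_J\triangle M$. By (A.10) with $s_N=N/\sqrt{\log N}$,

$$c|M|/d\le Q(1_S)\le C(G+|M|)/d\qquad\text{whenever }|M|\le s_N.$$

Initially $Q\le CG/d$. Each move lowers $Q$ and changes $|M|$ by one, so $|M|\le CG$ throughout. These sets and their neighbors are admissible for large $N$.

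Suppose $M\ne\emptyset$. Returning $i\in M$ to its side in $S_J$ changes $Q$ by $A_{ii}-2\delta_i\{A(y+\delta)\}_i$. By (A.10) and (A.12), the sum of these changes over $i\in M$ is

$$\sum_{i\in M}A_{ii}-2Q(\delta)-2\delta'Ay\le W(M)\{-1+o_P(1)+\max_i|r_i|\}\le-c|M|/d.$$

So the best move lowers $Q$ by at least $c/d$. The search therefore reaches $S_J$ within $O(G)=o(N)$ moves, and Step 3 of the algorithm returns a maximizer. At a single cluster, any split it returns has $D^2\le Cd/G$, so the argument of (i) gives the same leaves.

Computing the singular value decomposition and $A$ takes $O(dN^2)$ operations. If $A1_S$ is updated after each move, each start takes $O(N^2)$. There are $O((\log N)^{T+1})=O(d)$ starts, which gives the stated cost. ∎
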